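# TWO-TAIL TESTS FOR THE ROBBINS-MONRO PROCEDURE WITH IDENTICALLY DISTRIBUTED OR STATIONARY MARTINGALE DIFFERENCE ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the Robbins-Monro procedure $X_{n+1}=X_n-a_n(Y_n-\alpha)$ when the errors are martingale differences and only their common marginal law is given. The steps are nonincreasing, nonsummable and of regular polynomial decay. The regression function satisfies the classical conditions and is continuous at the root.

Let $u(t)$ and $-v(t)$ be the levels beyond which the two tails of the error law have first absolute moment $t$, and put
$$d_n(t)=a_n\min\{1,\,a_n\max(u(t),v(t))\}\,1_{\{a_nu(t)v(t)\ge1\}}.$$
The procedure converges almost surely for all such errors if and only if $\int\sum_n d_n(t)\,dt<\infty$, and for all stationary ones if and only if $\int\sup_n nd_n(t)\,dt<\infty$. When a test fails, we construct errors with exactly the given law for which convergence to the root has probability zero. If $a_n=n^{-1/p}$, $p\ge2$, and the tails have orders $x^{-\beta_1}$ and $x^{-\beta_2}$ with $1<\beta_1\le\beta_2$, both tests become
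$$\frac{p-1}{\beta_1-1}+\frac{p-2}{\beta_2-1}<1 .$$

*Key words and phrases:* Robbins-Monro procedure, almost sure convergence, martingale differences, stationary sequences, integral test.

## 1. Introduction

Suppose the equation $M(x)=\alpha$ has a unique root $\theta$ and $M$ can be observed only with error. The procedure of Robbins and Monro (1951) estimates $\theta$ by
$$X_{n+1}=X_n-a_n(Y_n-\alpha),\qquad Y_n=M(X_n)+\xi_n, \tag{1.1}$$
where the errors $\xi_n$ are martingale differences. Li (1994) gave a condition on the errors which is necessary and sufficient for $X_n\to\theta$. For $a_n=n^{-1/p}$, Li showed that centered i.i.d. errors satisfy it exactly when they have a $p$th moment. The moment remains sufficient if the *conditional* tails of the errors have a common nonrandom bound (Theorem 3.1 there). Under an unconditional moment bound, Li used smaller steps (Theorem 3.2 there). The recent results of Nguyen, Nguyen, Nguyen and Maguluri (2026) again assume bounds on conditional moments.

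Results on the law of large numbers indicate that the conditioning matters. Elton (1981) proved that the strong law holds for all martingale differences with a given centered law if and only if that law is in $L\log L$. This settles the case $a_n=1/n$. Lesigne and Volný (2001) and Balka and Tómács (2018) constructed martingale differences whose large deviations are more likely than those of independent variables with the same moments. The closest upper bounds are the deviation inequalities of Giraudo (2019). Applied on successive blocks of time, they show that identically distributed errors allow $a_n=n^{-1/2}$ if they are in $L^2\log L$, and $a_n=n^{-1/p}$, $p>2$, if they are in $L^{2p-2}$.

In this paper we determine, law by law, when the conditioning in Li's theorem can be removed. We do so for all steps satisfying condition (A) below. The answer depends on how the two tails are paired, so that it is not determined by the law of $|\xi_n|$. Stationarity replaces a series in the test by a supremum. Section 2 states the two tests. Section 3 evaluates them for $a_n=n^{-1/p}$ and examines Li's second theorem. The proofs are in Sections 4 and 5.

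## 2. Convergence Tests for a Given Marginal Law

Let $M$ be Borel measurable with $M(\theta)=\alpha$, and assume

(M1) $|M(x)-\alpha|\le C(1+|x|)$ for some $C$,

(M2) $\inf_{|x-\theta|\ge\delta}|M(x)-\alpha|>0$ for each $\delta>0$,

(M3) $(x-\theta)(M(x)-\alpha)>0$ for $x\ne\theta$.

Li (1994, Theorem 2.1 and Lemma 4.1) proved the following for positive steps with $a_n\to0$ and $\sum a_n=\infty$. On each sample path, the condition
$$\lim_{n\to\infty}\sup_{k\ge n}\frac{\big|\sum_{j=n}^k a_j\xi_j\big|}{1+\sum_{j=n}^k a_j}=0 \tag{2.1}$$
implies $X_n\to\theta$, and the converse holds if $M$ is continuous at $\theta$.

Our assumption on the steps is

(A) $\{a_n\}$ is positive and nonincreasing, $\sum a_n=\infty$, and for some $C_0\ge1$ and $\gamma\in(0,1]$,
$$a_n\le C_0a_{2n}\quad\text{and}\quad a_m\le C_0(n/m)^\gamma a_n\qquad\text{for all } m\ge n\ge1.$$

Every nonincreasing, nonsummable, regularly varying sequence of negative index satisfies (A).

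Let $Z$ be a random variable with $EZ=0$ and $\mu=EZ^+>0$. For $0<t\le\mu$ define
$$u(t)=\inf\{x\ge0: EZ1_{\{Z>x\}}\le t\},\qquad v(t)=\inf\{x\ge0: E|Z|1_{\{Z<-x\}}\le t\}.$$
These functions are nonincreasing, positive on $(0,\mu)$, and zero at $\mu$. Write $\vee$ and $\wedge$ for maximum and minimum, and let $w=u\vee v$, $s=u\wedge v$ and
$$d_n(t)=a_n\,(1\wedge a_nw(t))\,1_{\{a_nu(t)v(t)\ge1\}}.$$

**Theorem 2.1.** *Assume* (M1)-(M3) *and* (A), *and consider the condition*
$$\int_0^\mu\sum_{n=1}^\infty d_n(t)\,dt<\infty. \tag{2.2}$$

(i) *Suppose* (2.2) *holds. Let $\{\xi_n,\mathcal F_n\}$ be martingale differences such that, for some $K$ and both choices of sign,*
$$P\{\pm\xi_n>x\}\le KP\{\pm Z>x\}\qquad\text{for all } n \text{ and } x>0. \tag{2.3}$$
*Then* (2.1) *holds and $X_n\to\theta$ almost surely.*

(ii) *Suppose* (2.2) *fails. Then there are martingale differences, each distributed as $Z$, for which* (2.1) *fails almost surely. For these errors $P\{X_n\to\theta\}=0$ whenever $M$ is continuous at $\theta$.*

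For the second test we replace Li's nonrandom tail bound by a stationary random one. We say that $\{\xi_n,\mathcal F_n\}$ is *stationarily dominated* by $Z$ if there are a constant $K$ and a strictly stationary sequence of pairs $(\Phi_n^+,\Phi_n^-)$ of random nonincreasing right-continuous functions such that, for all $n$ and $x>0$,
$$P\{\pm\xi_n>x\mid\mathcal F_{n-1}\}\le\Phi_n^\pm(x)\ \text{ a.s.},\qquad E\Phi_n^\pm(x)\le KP\{\pm Z>x\}. \tag{2.4}$$
This covers every strictly stationary martingale difference sequence with the law of $Z$ as marginal. Indeed, such a sequence has a two-sided stationary extension. By martingale convergence each term has mean zero given its whole past, and we may take for $\Phi_n^\pm$ the conditional tails given that past.

**Theorem 2.2.** *Assume* (M1)-(M3) *and* (A), *and consider the condition*
$$\int_0^\mu\sup_{n\ge1}\,nd_n(t)\,dt<\infty. \tag{2.5}$$

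(i) *Suppose* (2.5) *holds. Then for all martingale differences stationarily dominated by $Z$,* (2.1) *holds and $X_n\to\theta$ almost surely.*

(ii) *Suppose* (2.5) *fails. Then there is a strictly stationary ergodic sequence of martingale differences, each distributed as $Z$, for which* (2.1) *fails almost surely. For these errors $P\{X_n\to\theta\}=0$ whenever $M$ is continuous at $\theta$.*

**Remark 2.1.** Since $d_n(t)$ is nonincreasing in $n$, we have $\sup_n nd_n\le\sum_n d_n$. Thus (2.2) implies (2.5).

**Remark 2.2.** Some restriction on the decay of the steps is needed. A bounded $Z$ passes both tests whenever $a_n\to0$. But if $a_n=1/\log(n+1)$, independent symmetric signs violate (2.1), because they contain runs of logarithmic length. We do not treat such slowly decreasing steps.

## 3. Convergence Theorems for Power Steps

Let
$$\mathcal I_2=\int_0^\mu w\log(2+s)\,dt,\qquad \mathcal I_p=\int_0^\mu w^{p-1}s^{p-2}\,dt\quad(p>2).$$

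**Theorem 3.1.** *Let $a_n=n^{-1/p}$ with $p\ge1$. The following conditions are necessary and sufficient for* (2.1) *to hold almost surely for all martingale differences of the indicated class whose terms are distributed as $Z$.*

| | all sequences | stationary sequences |
|---|---|---|
| $p=1$ | $E\lvert Z\rvert\log^+\lvert Z\rvert<\infty$ | $E\lvert Z\rvert<\infty$ |
| $1<p<2$ | $E\lvert Z\rvert^p<\infty$ | $E\lvert Z\rvert^p<\infty$ |
| $p=2$ | $\mathcal I_2<\infty$ | $EZ^2<\infty$ |
| $p>2$ | $\mathcal I_p<\infty$ | $\mathcal I_p<\infty$ |

**Corollary 3.1.** *Let $p\ge2$.*

(i) *If $Z$ is bounded on one side, then $\mathcal I_p<\infty$ if and only if $E|Z|^p<\infty$.*

(ii) *If $Z$ is symmetric, then $\mathcal I_2<\infty$ if and only if $EZ^2\log^+|Z|<\infty$. For $p>2$, $\mathcal I_p<\infty$ if and only if $E|Z|^{2p-2}<\infty$.*

(iii) *If the two tails of $Z$ have exact orders $x^{-\beta_1}$ and $x^{-\beta_2}$, where $1<\beta_1\le\beta_2$, then $\mathcal I_p<\infty$ if and only if*
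$$\frac{p-1}{\beta_1-1}+\frac{p-2}{\beta_2-1}<1.$$

**Remark 3.1.** The first row of the table recovers the theorems of Elton and Birkhoff, and the second row is classical. Sufficiency of the moment conditions in Corollary 3.1(ii) follows from Giraudo (2019), as noted above. By part (i), Li's moment condition needs no conditioning when $p>1$ and the error law is bounded on one side. Attaching a random sign to $Z$ can therefore change the answer. By part (iii), the lighter tail can decide it: for $p=3$ and $\beta_1=7/2$, the test holds exactly when $\beta_2>6$.

**Remark 3.2.** Giraudo (2019, Proposition 2.6) constructed stationary square-integrable martingale differences with $\sum_n2^nP\{|\xi_1+\cdots+\xi_{2^n}|>2^n\}=\infty$. Theorem 3.1 shows that the procedure with $a_n=n^{-1/2}$ nevertheless converges for these errors. Hence Theorem 2.2 cannot be proved by summing deviation probabilities over blocks.

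Li's Theorem 3.2 concerns errors bounded in $L^p$, $p>2$, and steps of order $n^{-2/(p+2)}(\log n)^{-\delta}$ with $\delta>2/(p+2)$. For completeness we record that this bound on $\delta$ cannot be relaxed. The example is of the kind used by Lesigne and Volný (2001) and Balka and Tómács (2018).

**Proposition 3.1.** *Let $p>2$, $0\le\delta\le2/(p+2)$ and $a_n=n^{-2/(p+2)}(\log(n+1))^{-\delta}$. There are martingale differences with $E|\xi_n|^p=1$ for all $n$ for which* (2.1) *fails almost surely.*

## 4. Proofs for Section 2

By Li's criterion, only the assertions about (2.1) need proof. The letters $c$ and $C$ denote positive nonrandom constants which may change from line to line. They may depend on the steps, on $K$ and on the law of $Z$. We write $f\asymp g$ for $cg\le f\le Cg$.

Since $u(t)>x$ if and only if $t<EZ1_{\{Z>x\}}$, the function $u$ carries Lebesgue measure on $(0,\mu)$ to the measure $xP\{Z\in dx\}$ on $(0,\infty)$. The same holds for $v$ and $-Z$. Thus, for Borel $h\ge0$,
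$$Eh(Z)=h(0)P\{Z=0\}+\int_0^\mu\Big(\frac{h(u)}{u}+\frac{h(-v)}{v}\Big)dt. \tag{4.1}$$
This is the decomposition into centered two-point laws studied by Pinelis (2009).

Let $n_0=0$, and let $n_k$ be the least integer with $\sum_{n_{k-1}<j\le n_k}a_j\ge1$. The $k$th *block* is $B_k=\{n_{k-1}+1,\dots,n_k\}$, and its length is $m_k$. With $L=1+a_1$ we have $1\le\sum_{j\in B_k}a_j\le L$. An interval $I$ of integers meets at most $2+\sum_{j\in I}a_j$ blocks. Hence (2.1) is equivalent to
$$\max_{I\subset B_k}\Big|\sum_{j\in I}a_j\xi_j\Big|\to0, \tag{4.2}$$
where the maximum is over intervals.

Call a block *short* if it contains an $n$ with $na_n>2C_0L$, and *long* otherwise. For such an $n$, the sums of $a_j$ over $(n/2,n]$ and over $(n,2n]$ both exceed $L$. So $n/2<n_{k-1}<n_k<2n$, and (A) gives
$$n_k\le4n_{k-1}\quad\text{and}\quad a_j\asymp 1/m_k\ \ (j\in B_k)\qquad\text{if $B_k$ is short.} \tag{4.3}$$

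Put $r=2/\gamma$ and
$$e_n(t)=a_n(1\wedge a_nw(t)),\qquad b_n(t)=e_n(t)\,(1\wedge a_nu(t)v(t))^r.$$
Both are nonincreasing in $n$ and in $t$. Sufficiency rests on three lemmas.

**Lemma 4.1.** *For $0<t<\mu$,*
$$\sum_n b_n\le C\Big(1+\sum_n d_n\Big),\qquad \sup_n nb_n\le C\Big(1+\sup_n nd_n\Big). \tag{4.4}$$
*If* (2.5) *holds, then*
$$\sum_n E(1\wedge|a_nZ|^r)<\infty,\qquad \sum_n\Big(1\wedge\frac1{na_n}\Big)E(1\wedge a_n^2Z^2)<\infty. \tag{4.5}$$

**Proof.** Let $N(x)$ be the number of $n$ with $a_nx\ge1$. For $n>N=N(x)$, (A) gives
$$(a_nx)^r\le(a_n/a_{N+1})^r\le C(N+1)^2/n^2. \tag{4.6}$$
Take $x=uv$. Then $b_n=d_n$ for $n\le N$. By (4.6), both $\sum_{n>N}b_n$ and $\sup_{n>N}nb_n$ are at most $C(N+1)e_{N+1}$. Now $(N+1)e_{N+1}$ is at most $a_1$ if $N=0$ and at most $2Nd_N$ otherwise. With Remark 2.1 this proves (4.4).

Let $s_0=1\wedge s(\mu/2)$, and let $x$ be $u(t)$ or $v(t)$. Suppose $t\le\mu/2$ and $n=N(s_0x)\ge1$. Then $a_nuv\ge1$ and $a_nw\ge a_nx\ge1$, so
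$$N(s_0x)/x\le na_n=nd_n(t).$$
For $t>\mu/2$ the ratio $N(s_0x)/x$ is bounded, because $x$ is bounded and $N$ vanishes near zero. By (4.1) and (2.5), $EN(s_0|Z|)<\infty$. Also, (4.6) gives
$$\sum_n(1\wedge|a_nZ|^r)\le s_0^{-r}\sum_n(1\wedge|a_ns_0Z|^r)\le C(1+N(s_0|Z|)).$$
Hence the first series in (4.5) converges.

By (A), $\sum_{n\ge m}a_n/n\le Ca_m$. The second series is therefore at most
$$\sum_nP\{a_n|Z|>1\}+E\Big(Z^2\sum_{n:\,a_n|Z|\le1}\frac{a_n}{n}\Big)\le\sum_nP\{a_n|Z|>1\}+CE|Z|<\infty.\qquad\square$$

The next lemma is where the two tails interact. For $i\ge0$ let $t_i=\mu2^{-i}$, $u_i=u(t_i)$, $v_i=v(t_i)$ and
$$\rho_i(x)=(x-u_i)^++(-x-v_i)^+.$$
Then $E\rho_i(Z)\le2t_i$. Let $\phi(x)=x^2$ for $|x|\le1$ and $\phi(x)=2|x|-1$ otherwise.

**Lemma 4.2.** *Suppose $E(\xi\mid\mathcal G)=0$ and $E\rho_i(\xi)\to0$. For every $n$ and $0<\varepsilon\le1$,*
$$E(\phi(a_n\xi)\mid\mathcal G)\le\varepsilon a_n+4\varepsilon^{-r}\sum_{i\ge1}b_n(t_i)E(\rho_{i-1}(\xi)\mid\mathcal G)\quad\text{a.s.}$$

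**Proof.** Let $u_\infty=\lim u_i$ and $v_\infty=\lim v_i$. The hypothesis gives $-v_\infty\le\xi\le u_\infty$ a.s. If $a_nu_iv_i\le\varepsilon$ for all $i$, both limits are finite. The claim then follows from $\phi(x)\le x^2$ and $\xi^2\le u_\infty v_\infty+(u_\infty-v_\infty)\xi$.

Otherwise let $l\ge0$ be the largest index with $a_nu_lv_l\le\varepsilon$. The function $g(x)=\phi(a_nx)$ is convex, and $|g'|\le2e_n(t_i)$ on $[-v_i,u_i]$. Let $\lambda$ be the affine function which agrees with $g$ at $-v_l$ and $u_l$, with $\lambda=0$ if $l=0$. Then $g\le\lambda$ on $[-v_l,u_l]$, $|\lambda'|\le2e_n(t_l)$, and
$$\lambda(0)\le a_n^2u_lv_l\le\varepsilon a_n.$$
For $i>l$ we have $a_nu_iv_i>\varepsilon$. So on $[u_{i-1},u_i]$ and on $[-v_i,-v_{i-1}]$,
$$|g'-\lambda'|\le4e_n(t_i)\le4\varepsilon^{-r}b_n(t_i).$$
Integrating outward from $[-v_l,u_l]$ gives
$$g(\xi)\le\lambda(\xi)+4\varepsilon^{-r}\sum_{i>l}b_n(t_i)\rho_{i-1}(\xi).$$
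Since $E(\lambda(\xi)\mid\mathcal G)=\lambda(0)$, the lemma follows. $\square$

For martingale differences $\{\xi_n,\mathcal F_n\}$ let $\eta_n=a_n\xi_n1_{\{|a_n\xi_n|\le1\}}$, $\sigma_n^2=E(\eta_n^2\mid\mathcal F_{n-1})$ and
$$V_k=\sum_{n\in B_k}\sigma_n^2,\qquad U_k=\sum_{n\in B_k}E(\phi(a_n\xi_n)\mid\mathcal F_{n-1}).$$
Note that $V_k\le U_k$.

**Lemma 4.3.** *Suppose that, for some $q\ge1$, $\sum_nE(1\wedge|a_n\xi_n|^{2q})<\infty$ and $\sum_kV_k^q<\infty$ a.s. If also $U_k\to0$ a.s., then* (4.2) *holds a.s.*

**Proof.** By the Borel-Cantelli lemma, $\eta_n=a_n\xi_n$ eventually. Since $E(\xi_n\mid\mathcal F_{n-1})=0$ and $|x|\le\phi(x)$ for $|x|>1$,
$$\sum_{n\in B_k}|E(\eta_n\mid\mathcal F_{n-1})|\le U_k\to0.$$
It remains to treat the centered variables $\eta_n-E(\eta_n\mid\mathcal F_{n-1})$.

The sequence $\Lambda_n=\sum_k\big(\sum_{j\in B_k,\,j\le n}\sigma_j^2\big)^q$ is predictable and increases to $\sum_kV_k^q$. Fix $A>0$ and put
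$$\eta_n^*=(\eta_n-E(\eta_n\mid\mathcal F_{n-1}))1_{\{\Lambda_n\le A\}}.$$
The martingale Rosenthal inequality (Burkholder (1973, Theorem 21.1)) gives
$$E\max_{I\subset B_k}\Big|\sum_{j\in I}\eta_j^*\Big|^{2q}\le C_qE\Big(\sum_{j\in B_k}E(\eta_j^{*2}\mid\mathcal F_{j-1})\Big)^q+C_q\sum_{j\in B_k}E|\eta^*_j|^{2q}.$$
The sum of the right side over $k$ is at most $C_qA+4^qC_q\sum_jE|\eta_j|^{2q}<\infty$. So these maxima tend to zero a.s. On $\{\sum V_k^q\le A\}$ all the indicators equal one. Let $A\to\infty$ through the integers. $\square$

**Proof of Theorem 2.1(i).** Take for $\Phi_n^\pm$ the conditional tails of $\xi_n$. Then (2.4) holds, though without stationarity. Define
$$R_{n,i}=\int_{u_i}^\infty\Phi_n^+(x)\,dx+\int_{v_i}^\infty\Phi_n^-(x)\,dx,\qquad z_k=\sum_{n\in B_k}\sum_{i\ge1}b_n(t_i)R_{n,i-1}.$$
Then $E(\rho_i(\xi_n)\mid\mathcal F_{n-1})\le R_{n,i}$ and $ER_{n,i}\le2Kt_i$. By Lemma 4.2, almost surely $U_k\le L\varepsilon+4\varepsilon^{-r}z_k$ for all rational $\varepsilon\in(0,1]$. Letting $\varepsilon\to z_k^{1/(r+1)}$ gives
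$$V_k^{r+1}\le U_k^{r+1}\le Cz_k\qquad\text{whenever } z_k\le1. \tag{4.7}$$

Every nonincreasing $H\ge0$ satisfies $\sum_{i\ge1}t_iH(t_i)\le2\int_0^\mu H\,dt$. Hence (4.4) and (2.2) give
$$\sum_kEz_k\le4K\sum_{i\ge1}t_i\sum_nb_n(t_i)<\infty.$$
By (4.7), $\sum_kU_k^{r+1}<\infty$ a.s. Lemma 4.3 now applies with $q=r+1$, its first hypothesis being a consequence of (2.3) and (4.5). $\square$

**Proof of Theorem 2.2(i).** We use two facts about the averages $A_n=n^{-1}\sum_{j\le n}f_j$ of a nonnegative, integrable, strictly stationary sequence. The first is the maximal ergodic inequality $P\{\sup_nA_n>x\}\le Ef_1/x$. The second is the theorem of Jones, Ostrovskii and Rosenblatt (1996) that, for any nonrandom increasing sequence $\{n_k\}$ of positive integers,
$$P\Big\{\Big(\sum_{k\ge2}|A_{n_k}-A_{n_{k-1}}|^2\Big)^{1/2}>x\Big\}\le\frac{CEf_1}{x}. \tag{4.8}$$

Define $R_{n,i}$ and $z_k$ as before, now from the stationary bounds in (2.4). Then (4.7) still holds. Let $G_i=1+\sup_nnb_n(t_i)$ and $\tilde a_n=a_n\wedge n^{-1}$, so that $b_n(t_i)\le G_i\tilde a_n$. By (4.4) and (2.5), $\sum_it_iG_i<\infty$. For $l\ge0$ put
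$$f_n^{(l)}=\sum_{i>l}G_iR_{n,i-1},\qquad F_l=\sup_n\frac1n\sum_{j\le n}f_j^{(l)}.$$
Each sequence $\{f^{(l)}_n\}$ is stationary and integrable, and $Ef_1^{(l)}\to0$. By the maximal inequality, $F_0<\infty$ and $F_l\downarrow0$ a.s.

We first show that $U_k\to0$. Summation by parts gives
$$\sum_{n\in B_k}\tilde a_nf_n^{(l)}\le F_l\Big(n_{k-1}\tilde a_{n_{k-1}+1}+\sum_{n\in B_k}\tilde a_n\Big)\le(1+L)F_l.$$
For each fixed $i$, only finitely many $d_n(t_i)$ are nonzero. So $\sum_nb_n(t_i)<\infty$ by (4.4), and $\sum_nb_n(t_i)R_{n,i-1}<\infty$ a.s. It follows that $\limsup_kz_k\le(1+L)F_l$ for every $l$. Thus $z_k\to0$, and $U_k\to0$ by (4.7).

Next we show that $\sum_kV_k^{2r+2}<\infty$. Let
$$J_k=\sum_{n\in B_k}\Big(1\wedge\frac1{na_n}\Big)\sigma_n^2.$$
Since $E\sigma_n^2\le KE(1\wedge a_n^2Z^2)$, (4.5) gives $\sum_kJ_k<\infty$ a.s. For long blocks $V_k\le CJ_k$, so their contribution is finite.

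For short blocks, (4.3) and $m_k\le n_k$ give $(m_k/n_k)V_k\le CJ_k$. Let $A_n$ be the averages of $\{f_n^{(0)}\}$, and let $\Delta_k=|A_{n_k}-A_{n_{k-1}}|$. By (4.3),
$$z_k\le\frac1{n_{k-1}}\sum_{n\in B_k}f_n^{(0)}=\frac{n_k(A_{n_k}-A_{n_{k-1}})+m_kA_{n_{k-1}}}{n_{k-1}}\le4\Delta_k+4F_0\frac{m_k}{n_k}.$$
When $k$ is so large that $z_k\le1$ and $V_k\le1$, (4.7) yields
$$V_k^{2r+2}\le CV_k^{r+1}z_k\le CV_k^{r+1}\Delta_k+CF_0J_k\le\tfrac12V_k^{2r+2}+C\Delta_k^2+CF_0J_k.$$
By (4.8), $\sum_k\Delta_k^2<\infty$ a.s. Hence $\sum_kV_k^{2r+2}<\infty$ a.s. In view of (2.4) and (4.5), Lemma 4.3 applies with $q=2r+2$. $\square$

We turn to the examples. For a nonnegative sequence $d=\{d_n\}$, let $\|d\|$ mean $\sum_nd_n$ in the case of Theorem 2.1 and $\sup_nnd_n$ in the case of Theorem 2.2. Let $P_Z$ be the law of $Z$ and $\delta_x$ the unit mass at $x$. A change of sign affects neither the tests nor (2.1).

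**Lemma 4.4.** *Suppose $\int_0^\mu\|d(t)\|\,dt=\infty$. After replacing $Z$ by $-Z$ if necessary, there are a Borel set $T\subset(0,\mu/4)$, a constant $y_0>0$ and Borel functions $x(t)\ge y(t)\ge y_0$ on $T$ such that*
$$\int_T\big(x^{-1}\delta_{x}+y^{-1}\delta_{-y}\big)\,dt\le P_Z \tag{4.9}$$
*and one of the following holds:*

(a) *$y$ is bounded and $\int_T\|d'(t)\|\,dt=\infty$, where $d_n'=a_n1_{\{a_nx\ge1\}}$;*

(b) *$\int_T\|d''(t)\|\,dt=\infty$, where $d_n''=a_n^2x\,1_{\{x<1/a_n\le xy\}}$.*

**Proof.** The function $\|d(t)\|$ is finite and nonincreasing, so its integral over $(0,\mu/4)$ diverges. By symmetry we may assume that it diverges over $T=\{t<\mu/4:u(t)\ge v(t)\}$. Put $x=u$ and $y_0=v(3\mu/4)$.

With $y=v$ we have $d_n\le d_n'+d_n''$ on $T$. If (b) fails for this choice, then $\int_T\|d'\|\,dt=\infty$, and (a) holds with $y(t)=v(\mu/2+t)$. For either choice of $y$, (4.9) follows from (4.1). $\square$

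In case (a), as in Elton's example, a rare large value compensates a steady drift. In case (b), we produce a burst of large variance, which uses both tails.

Let $\nu_t$ be the centered law on $\{x(t),-y(t)\}$, and let $\pi(dt)=(1/x+1/y)\,dt$ on $T$. Then $1/y\le d\pi/dt\le2/y$, and (4.9) says that $\int_T\nu_t\,\pi(dt)\le P_Z$. In particular $\pi(T)\le1$.

The following construction gives the exact marginals. Let $\{\tau_n\}$ be random *labels* with values in $T\cup\{*\}$, such that the law of each $\tau_n$ on $T$ is at most $\pi/2$. Given all the labels, let the $\xi_n$ be independent. If $\tau_n=t\in T$, give $\xi_n$ the law $\nu_t$. If $\tau_n=*$, give it the law
$$\frac{1}{P\{\tau_n=*\}}\Big(P_Z-\int_T\nu_t\,P\{\tau_n\in dt\}\Big).$$
This is a probability measure with mean zero. Hence each $\xi_n$ is distributed as $Z$, and the $\xi_n$ are martingale differences. It remains to choose the labels.

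**Lemma 4.5.** *For $t\in T$ and $D>0$ let*
$$\ell(t,D)=\Big\lceil\frac{2D}{y}\Big(1\vee\frac Dx\Big)\Big\rceil.$$
*The sum $S$ of $\ell(t,D)$ independent variables with law $\nu_t$ satisfies $P\{|S|\ge D\}\ge e^{-3}$.*

**Proof.** Write $\ell=\ell(t,D)$. If $D\le x$, then $2D\le\ell y\le3x$. All the variables equal $-y$ with probability $(1+y/x)^{-\ell}\ge e^{-3}$.

If $D>x$, then $\sigma^2=ES^2=\ell xy\ge2D^2>x^2$, and $ES^4\le3\sigma^4+x^2\sigma^2\le4\sigma^4$. The Paley-Zygmund inequality gives $P\{S^2\ge\sigma^2/2\}\ge1/16>e^{-3}$. $\square$

Since $1/a_j$ is nondecreasing, summation by parts shows that an interval $I$ with last element $l$ satisfies
$$a_l\Big|\sum_{j\in I}\xi_j\Big|\le\max_{I'\subset I}\Big|\sum_{j\in I'}a_j\xi_j\Big|, \tag{4.10}$$
the maximum being over subintervals.

**Proof of Theorem 2.1(ii).** We choose the labels independently on different blocks, so that the errors on different blocks are independent. By the second Borel-Cantelli lemma, it suffices that the maximum in (4.2) exceed a fixed positive constant with probabilities whose sum diverges.

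*Case* (a). Give all indices of $B_k$ a common label, whose law on $T$ is $\pi/2$. Let $T_k=\{t\in T:a_{n_k}x(t)\ge1\}$, with Lebesgue measure $|T_k|$. For $t\in T_k$ we have $m_k\le Lx$. Given such a label, all errors in $B_k$ equal $-y$ with probability at least $e^{-m_ky/x}\ge e^{-L\sup y}$. As $y$ is bounded,
$$P\Big\{\Big|\sum_{j\in B_k}a_j\xi_j\Big|\ge y_0\Big\}\ge c|T_k|.$$
Moreover $\sum_nd_n'(t)\le L\big(1+\sum_k1_{T_k}(t)\big)$. Hence $\sum_k|T_k|=\infty$, as required.

*Case* (b). The long blocks contribute at most
$$x\sum_n\Big(\frac1x\wedge\frac{2C_0L}{n}\Big)^2\le4C_0L$$
to $\sum_nd_n''(t)$. Label all their indices $*$.

For a short block, let $T_k$ be the set of $t$ such that $d_n''(t)>0$ for some $n\in B_k$. On $T_k$, (4.3) gives
$$cx\le m_k\le Cxy,\qquad\sum_{n\in B_k}d_n''\le Cx/m_k. \tag{4.11}$$
So the numbers $p_k=\int_{T_k}(x/m_k)\,dt$ are bounded, and their sum over the short blocks diverges.

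Let $\ell_k(t)=\ell(t,\varepsilon m_k)$. By (4.11) and $y\ge y_0$, we can fix $\varepsilon>0$ so that $\ell_k\le m_k$ on $T_k$ for all short blocks. Since $m_k\ge cx\ge cy$, we also have $\ell_k\asymp m_k^2/(xy)$. The block therefore begins with
$$h_k(t)=\lfloor m_k/\ell_k(t)\rfloor\asymp xy/m_k$$
consecutive intervals of length $\ell_k(t)$, and $\int_{T_k}h_k\,d\pi\asymp p_k$.

Fix $\kappa\in(0,1/2]$ with $\kappa\int_{T_k}h_k\,d\pi\le1$ for all short blocks. Draw $t$ from the subprobability measure $\kappa h_k\,d\pi$ on $T_k$. Choose one of the $h_k(t)$ intervals uniformly and label its indices $t$. Label the other indices of the block $*$, and label all of them $*$ if no $t$ is drawn.

The law of each label on $T$ is then at most $\kappa\pi$. By Lemma 4.5, with probability at least $cp_k$ an interval is chosen and the sum of the errors over it has modulus at least $\varepsilon m_k$. By (4.10) and (4.3), the maximum in (4.2) is then at least $c\varepsilon$. $\square$

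**Proof of Theorem 2.2(ii).** Let $\tilde d$ be $d'$ in case (a) and $d''$ in case (b). Remove from $T$ the points at which $\tilde d$ vanishes identically. Let $n(t)$ be the least maximizer of $n\tilde d_n(t)$, and put
$$D(t)=1/a_{n(t)},\qquad\ell(t)=\ell(t,D(t)).$$
In case (a) we have $1/a_1\le D\le x$, so $\ell\le CD$, and also $d\pi/dt\ge c$. In case (b) we have $x<D\le xy$, so $\ell\le3D^2/(xy)\le3D$. In both cases $\ell^{-1}d\pi/dt\ge c\,\tilde d_{n(t)}(t)$. Therefore
$$\ell\le CD,\qquad\int_T\frac{n(t)}{\ell(t)}\,\pi(dt)=\infty. \tag{4.12}$$

Let $\bar\pi$ be the probability on $T\cup\{*\}$ which equals $\pi/2$ on $T$. Put $\ell(*)=1$, $\kappa=\int\ell^{-1}d\bar\pi$ and $Q(dt)=\bar\pi(dt)/(\kappa\ell(t))$. Consider the following Markov chain $(\tau_n,j_n)$ on the pairs $(t,j)$ with $1\le j\le\ell(t)$. If $j<\ell(t)$, it moves to $(t,j+1)$. If $j=\ell(t)$, it starts a new cycle at $(t',1)$, where $t'$ is drawn independently from $Q$.

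The law giving mass $\bar\pi(dt)/\ell(t)$ to each position $j\le\ell(t)$ is invariant, because the final positions have total mass $\kappa$ and $\kappa Q(dt)=\bar\pi(dt)/\ell(t)$. Start the chain from this law. Each label then has law $\bar\pi$, so the construction preceding Lemma 4.5 applies. The resulting process $(\tau_n,j_n,\xi_n)$ is a stationary Markov chain. Its states with label $*$ form an atom which is reached almost surely from every state. Thus it is Harris recurrent, and $\{\xi_n\}$ is stationary and ergodic.

Let $I_1,I_2,\dots$ be the intervals occupied by the cycles after the one in progress at time $1$, and let $\omega_1,\omega_2,\dots$ be their labels. These cycles, together with their errors, are i.i.d. and have mean length $1/\kappa$. By the strong law, almost surely
$$I_k\subset[k/(2\kappa),\,2k/\kappa]\qquad\text{for all large } k. \tag{4.13}$$
The events
$$E_k=\Big\{\omega_k\in T,\ \ n(\omega_k)\ge2k/\kappa,\ \ \Big|\sum_{j\in I_k}\xi_j\Big|\ge D(\omega_k)\Big\}$$
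are independent. By Lemma 4.5 and (4.12),
$$\sum_kP(E_k)\ge e^{-3}\int_T\lfloor\kappa n(t)/2\rfloor\,Q(dt)=\infty.$$
So almost surely infinitely many of them occur.

Suppose $E_k$ occurs and the inclusion (4.13) holds. Let $l$ be the last element of $I_k$ and $H=a_lD(\omega_k)$. Since $l\le n(\omega_k)$, we have $H\ge1$. By (A), (4.12) and (4.13),
$$\sum_{j\in I_k}a_j\le C_0^2a_l\,\ell(\omega_k)\le CH.$$
By (4.10), some interval $I'\subset I_k$ satisfies
$$\frac{\big|\sum_{j\in I'}a_j\xi_j\big|}{1+\sum_{j\in I'}a_j}\ge\frac{H}{1+CH}\ge\frac1{1+C}.$$
Hence (2.1) fails almost surely. $\square$

## 5. Proofs for Section 3

For Borel $h\ge0$, (4.1) gives
$$\int_0^\mu(h(u)+h(v))\,dt=E|Z|h(|Z|). \tag{5.1}$$

**Proof of Theorem 3.1.** We evaluate (2.2) and (2.5). If $Z$ is bounded, all the conditions hold. Otherwise $w(t)\to\infty$ as $t\to0$, while $s(t)$ stays bounded away from zero. Only small $t$ affect the convergence of the integrals. We have
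$$\sum_nd_n=\sum_{n\le w^p(1\wedge s)^p}n^{-1/p}+w\sum_{w^p<n\le(ws)^p}n^{-2/p}.$$
The first term has order $\log w$ if $p=1$ and order $w^{p-1}$ if $p>1$. The second is $O(w^{p-1})$ if $p<2$ or $s\le2$. For $s>2$, it has order $w\log s$ if $p=2$ and order $w^{p-1}s^{p-2}$ if $p>2$. Thus, for small $t$,
$$\sum_nd_n\asymp\begin{cases}\log w,&p=1,\\ w^{p-1},&1<p<2,\\ w\log(2+s),&p=2,\\ w^{p-1}s^{p-2},&p>2.\end{cases}$$

In the two ranges of summation, $nd_n$ equals $n^{1-1/p}$ and $wn^{1-2/p}$ respectively. Hence $\sup_nnd_n\asymp w^{p-1}$ for $p\le2$, and $\sup_nnd_n\asymp w^{p-1}s^{p-2}$ for $p>2$. The table now follows from (5.1) and Theorems 2.1 and 2.2. $\square$

**Proof of Corollary 3.1.** In (i) we have $s(t)\asymp1$ for small $t$, and in (ii) we have $s=w$. Both assertions follow from (5.1).

In (iii), the first moments of the tails beyond $x$ have orders $x^{1-\beta_1}$ and $x^{1-\beta_2}$. So $w(t)\asymp t^{-1/(\beta_1-1)}$ and $s(t)\asymp t^{-1/(\beta_2-1)}$ for small $t$, and substitution gives the claim. For $p=2$ the additional factor $\log(1/t)$ does not change the criterion. $\square$

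**Proof of Proposition 3.1.** The steps satisfy (A). Since $na_n\to\infty$, all but finitely many blocks are short. Define the errors independently on different blocks. With probability $m_k^{-p/2}$ let the errors in $B_k$ be independent symmetric signs multiplied by $\sqrt{m_k}$, and otherwise let them all vanish. These are martingale differences with $E|\xi_n|^p=1$.

By the central limit theorem, $P\{|\sum_{j\in B_k}\xi_j|\ge m_k\}\ge cm_k^{-p/2}$ for large $k$. By (4.3), $m_k^{-p/2}\asymp\sum_{n\in B_k}a_n^{1+p/2}$, and
$$\sum_na_n^{1+p/2}=\sum_n n^{-1}(\log(n+1))^{-\delta(p+2)/2}=\infty.$$
The second Borel-Cantelli lemma, (4.10) and (4.3) show that (4.2) fails almost surely. $\square$

## References

Balka, R. and Tómács, T. (2018). Baum-Katz type theorems with exact threshold. *Stochastics* **90**, 473–503. arXiv:1606.02794.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

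Elton, J. (1981). A law of large numbers for identically distributed martingale differences. *Ann. Probab.* **9**, 405–412.

Giraudo, D. (2019). Deviation inequalities for Banach space valued martingales differences sequences and random fields. *ESAIM Probab. Stat.* **23**, 922–946. Numbering as in arXiv:1603.00432.

Jones, R. L., Ostrovskii, I. V. and Rosenblatt, J. M. (1996). Square functions in ergodic theory. *Ergodic Theory Dynam. Systems* **16**, 267–305.

Lesigne, E. and Volný, D. (2001). Large deviations for martingales. *Stochastic Process. Appl.* **96**, 143–159.

Li, G. (1994). Almost sure convergence of stochastic approximation procedures. *Statist. Sinica* **4**, 361–372.

Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

Pinelis, I. (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.* **14**, 663–727.

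Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22**, 400–407.
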